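\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Bml}{B_{\mathrm{ml}}}

\title{A multilevel coarse correction of linear cost\\
for the method of reflections\\
for three-dimensional Laplace and Stokes problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a symmetric multilevel preconditioner for the method of reflections for Laplace and Stokes problems in a bounded Lipschitz container in $\R^3$, assumed simply connected in the Stokes case. With $N$ local blocks, one application consists of one local solve per block and a coarse correction of $O(N)$ arithmetic operations. The coarse hierarchy is deterministic and, apart from local solves, is built in $O(N\log N)$ operations. For holes of arbitrary shapes, sizes, and positions enclosed in separated balls, the condition number depends only on the separation parameter and the shape of the container. The dense coarse problem of two-level methods is therefore unnecessary. With exact overlapping local solves, the same preconditioner is robust with respect to both $N$ and the gaps for balls of comparable radii away from the wall. It also applies to general obstacles covered by regular patches, under a local connectivity condition on the fluid in the Stokes case.
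\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
We show that the method of reflections for Laplace and Stokes problems in $\R^3$ can be made scalable by a coarse correction whose cost is proportional to the number $N$ of holes. The holes are subject only to local conditions, such as separation relative to their sizes. They may form clusters, sheets, or channels on any number of scales.

The method of reflections corrects the boundary condition on each hole by solving a problem in which the other holes are absent. For Dirichlet conditions these corrections are orthogonal projections~\cite{LLS:2021}. They decay only like the inverse distance, so the conditioning deteriorates as holes are added. For Stokes flow this is a recognized difficulty of the resistance problem, in which velocities are prescribed and forces are sought. In~\cite{BKDBGD:2016}, for example, block diagonal preconditioning gives bounded iteration counts for the mobility problem, whereas the counts for the resistance problem grow at least like the linear size of the system.

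Coarse corrections for reflections were proposed and tested in~\cite{CGHS:2019}. The work closest to ours is that of Park~\cite{Park:2026}. Suppose that the holes lie in balls that stay disjoint and inside the container after dilation by $1+\beta$. Park proves that a symmetric two-level method has condition number $O(\beta^{-2\nu})$, where $\nu=1$ for the Laplace problem and $\nu=3$ for the Stokes problem. That method solves a dense coarse system of order $N$ or $3N$ exactly, and this system contains all the long-range interactions. A direct solver needs $O(N^3)$ operations for setup and $O(N^2)$ for each application. Two problems are left open in~\cite{Park:2026}: efficient multilevel coarse solvers, and robustness for nearly touching holes.

Several other methods are related. Optimal preconditioners for operators of negative order~\cite{BLP:1994,SV:2021} are analyzed under refinement of a fixed geometry, while here the geometry changes with $N$. Sparse Cholesky factorization has near-linear cost for Green matrices of scalar elliptic operators on homogeneously distributed points~\cite{SSO:2021}. Hierarchical solvers of linear cost have been proposed for kernel matrices~\cite{AD:2014,STCK:2025}, supported by low-rank assumptions or experiments. A robust preconditioner for volume discretizations of Stokes flow past periodic pillars is given in~\cite{XXZGX:2026}. We are not aware of a published preconditioner for the Stokes resistance problem with proved linear cost and a condition number bounded uniformly over separated configurations.

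Our main result, Theorem~\ref{Thm:main}, holds in a bounded Lipschitz container, simply connected in the Stokes case, for $N$ blocks of constraints localized in balls of bounded overlap. The preconditioner is an ordinary parallel reflection step in which a constant is added to each boundary discrepancy. These constants are computed in $O(N)$ operations, regardless of the ratio between the largest and smallest lengths in the configuration. The condition number is then controlled by the lower end of the one-level spectrum alone. Estimating this lower end gives the following bounds. They are independent of $N$, and their constants depend on the shape of the container.
\begin{enumerate}
\item Under the separation condition of~\cite{Park:2026}, the condition number is $O(\beta^{-2\nu})$. It is $O(\beta^{-\nu})$ if the doubled balls lie in the container. The same bounds hold for conforming Galerkin discretizations that retain the constant modes (Theorem~\ref{Thm:separated} and Remark~\ref{Rem:galerkin}).
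\item For disjoint balls of comparable radii, a few radii away from the wall, exact solves on bounded clusters give a condition number independent of the gaps (Theorem~\ref{Thm:touching}). In this class both open problems of~\cite{Park:2026} are answered by one method.
\item For an open obstacle covered by regular overlapping patches, exact patch solves give a bounded condition number. The obstacle is arbitrary for the Laplace problem. For the Stokes problem we require local connectivity of the fluid, which allows connected fiber networks (Theorem~\ref{Thm:patches}).
\end{enumerate}

The construction replaces groups of about $m$ holes by single, larger, partially permeable cubes. This does not preserve the operator up to a constant, but it loses only a factor $O(m^{2/3})$, and the new problem has the same form as the old one. Hence $O(m^{1/3})$ Chebyshev steps on a problem about $m$ times smaller compensate for the loss. On each level, the interaction matrix is replaced by a spectrally equivalent matrix built from a linear number of splines. For the Stokes problem these splines are exactly divergence-free.

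The tools have several sources. Polynomial stabilization of a multilevel recursion is due to Axelsson and Vassilevski~\cite{AV:1989}; see also~\cite{NN:2012,ST:2014}. Chains of increasingly regularized and increasingly small problems are used for dense linear systems in~\cite{DS:2025}. Our partition follows the adaptive approximation of Birman and Solomyak~\cite{BS:1967} and the dyadic rings of~\cite{CDPX:1999}. The spline norm equivalence is of the type developed in~\cite{BPX:1990,Oswald:1994}, and its evaluation uses well-separated pairs~\cite{CK:1995} and moment summation as in~\cite{GR:1987}. The separation of constant modes follows~\cite{Park:2026}. Joint solves for nearby holes appear in~\cite{BTB:2026,CDGH:2026}.

Section~\ref{Sec:Reflections} sets up the method of reflections. Section~\ref{Sec:Reduction} reduces preconditioning to a problem on cubes, which is coarsened in Section~\ref{Sec:Coarsening} and compressed in Section~\ref{Sec:Fast}. The multilevel method is analyzed in Section~\ref{Sec:Multilevel} and applied to the three geometric settings in Section~\ref{Sec:Estimates}. Section~\ref{Sec:Conclusion} contains concluding remarks.

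\subsection{Notation}
We write $X^*$ for the dual of a real Hilbert space $X$, $\langle\cdot,\cdot\rangle$ for the duality pairing, and $K^*$ for the adjoint of an operator $K$. A symmetric coercive operator $K$ is called SPD, and $\|x\|_K^2=\langle Kx,x\rangle$. Inequalities between symmetric operators refer to their quadratic forms. Unless stated otherwise, the constants in $\lesssim$, $\eqsim$, and $O(\cdot)$ depend only on the number $C_\Omega$ of Section~\ref{Subsec:existing}.

A dyadic cube is a set $Q=2^{-j}(k+[0,1)^3)$ with $j\in\mathbb Z$ and $k\in\mathbb Z^3$. Its side length is $\ell(Q)$, and $tQ$ is the closed concentric cube of side $t\ell(Q)$. For an open ball $U$, the concentric dilation is $tU$. The mean of $v$ over $Q$ is $v_Q$.

Costs are counted in exact arithmetic. During setup, we also count each of the following as one operation: an integer part, a logarithm, finding the smallest common dyadic ancestor of two cubes, and testing whether a cube lies in the container. In this model, the compressed octree of $n$ dyadic cubes, and hence their inclusion forest, is computed in $O(n\log n)$ operations~\cite[Chapter~2]{HarPeled:2011}.

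\section{The method of reflections}
\label{Sec:Reflections}
In this section, we recall the variational setting of~\cite{Park:2026}, in a form that also admits overlapping and discretized constraints.

\subsection{Model problems}
Let $\Omega\subset\R^3$ be a bounded domain. We set
\[
\begin{aligned}
V&=H_0^1(\Omega),&(d,s,\nu)&=(1,1,1)&&\text{for the Laplace problem},\\
V&=\{v\in H_0^1(\Omega)^3:\dv v=0\},&(d,s,\nu)&=(3,2,3)&&\text{for the Stokes problem}.
\end{aligned}
\]
Elements of $V$ are extended by zero. The SPD operator $A\colon V\to V^*$ is defined by $\|v\|_A=|v|_{H^1(\Omega)}$. The H\"older and Sobolev inequalities give
\begin{equation}
\label{local_L2}
\|v\|_{L^2(B(x,a))}\lesssim a\|v\|_A,\quad v\in V.
\end{equation}

A \emph{block} is a continuous linear surjection $\gamma_i$ from $V$ onto a Hilbert space $W_i$. When $\gamma_i$ is given as a trace or a restriction, $W_i$ is its range with the quotient norm. Put $W=\prod_{i=1}^NW_i$ and $\gamma=(\gamma_1,\ldots,\gamma_N)$. For $g\in\gamma V$, we seek the solution $u$ of
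\begin{equation}
\label{primal}
\min\{\|v\|_A^2:v\in V,\ \gamma v=g\}.
\end{equation}
It is the unique element of $H=(\ker\gamma)^\perp$ with $\gamma u=g$. In the classical case, $\gamma_i$ is the trace on the boundary of a Lipschitz hole $O_i$. Then $u$ solves the Laplace or Stokes equations in the perforated domain, with Dirichlet data $g_i$ on $\partial O_i$ and zero data on $\partial\Omega$.

\subsection{Local corrections and the dual formulation}
Define
\[
S=\gamma A^{-1}\gamma^*,\quad S_{ii}=\gamma_iA^{-1}\gamma_i^*,\quad
D=\diag(S_{11},\ldots,S_{NN}),\quad \mathcal H_i=A^{-1}\gamma_i^*S_{ii}^{-1}.
\]
The reflection $\mathcal H_ir_i$ is the extension of $r_i\in W_i$ with least energy, so that
\begin{equation}
\label{quotient}
\|r_i\|_{S_{ii}^{-1}}=\|\mathcal H_ir_i\|_A=\min\{\|v\|_A:\gamma_iv=r_i\}.
\end{equation}
A \emph{local solve} is an application of $S_{ii}^{-1}$. The operator $P_i=\mathcal H_i\gamma_i$ is the orthogonal projection onto $(\ker\gamma_i)^\perp\subset H$. The parallel method of reflections is the Richardson iteration for $P=\sum_iP_i=A^{-1}\gamma^*D^{-1}\gamma$. We denote the lower end of the spectrum of $P$ on $H$ by
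\begin{equation}
\label{rho}
\rho=\inf_{0\ne v\in H}\frac{\sum_{i=1}^N\|P_iv\|_A^2}{\|v\|_A^2}.
\end{equation}

If $\rho>0$, then $PH=H$, and hence $u=A^{-1}\gamma^*\lambda$ for a solution of the dual equation $S\lambda=g$. For an SPD preconditioner $B\colon W\to W^*$, we write $\kappa(BS)$ for the spectral condition number of $A^{-1}\gamma^*B\gamma$ on $H$. This is the usual condition number when $S$ is SPD. Overlapping blocks make $S$ semidefinite. In either case, the map $A^{-1}\gamma^*$ carries the $S$-seminorm to the $A$-norm and intertwines $BS$ with $A^{-1}\gamma^*B\gamma$. The preconditioned conjugate gradient method therefore reduces the primal energy error by a factor $\varepsilon$ in $O(\kappa(BS)^{1/2}\log\frac2\varepsilon)$ steps.

\subsection{Geometric assumptions}
The construction uses two assumptions. Neither requires a gap between the holes.

\begin{assumption}
\label{Ass:container}
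The container $\Omega$ is a bounded Lipschitz domain. For the Stokes problem, it is simply connected. After a translation and a dilation, $\Omega\subset[0,1)^3$.
\end{assumption}

\begin{assumption}
\label{Ass:blocks}
There are balls $U_i=B(x_i,a_i)$ and numbers $\Lambda\ge1$ and $0<\delta\le1$ with the following properties.
\begin{enumerate}
\item[(a)] Each $U_i$ meets at most $\Lambda$ of the balls $U_j$, itself included. The balls $\Lambda^{-1}U_i$ are pairwise disjoint, and $(1+\delta)U_i\subset\Omega$.
\item[(b)] The value $\gamma_iv$ depends only on $v|_{U_i}$, and it is nonzero if $v|_{U_i}$ is a nonzero constant.
\end{enumerate}
\end{assumption}

Holes contained in disjoint balls satisfy Assumption~\ref{Ass:blocks} with $\Lambda=1$, provided that $(1+\delta)U_i\subset\Omega$.

\subsection{Relevant existing results}
\label{Subsec:existing}
Under Assumption~\ref{Ass:container}, the Hardy inequality~\cite[Theorem~1.4.4.4]{Grisvard:1985} states that
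\begin{equation}
\label{hardy}
\|\dist(\cdot,\partial\Omega)^{-s}\psi\|_{L^2(\Omega)}\le C_\Omega|\psi|_{H^s(\Omega)},\quad\psi\in H_0^s(\Omega).
\end{equation}
For the Stokes problem, every $v\in V$ can be written as
\begin{equation}
\label{potential}
v=\curl\psi,\quad\psi\in H_0^2(\Omega)^3,\quad|\psi|_{H^2(\Omega)}\le C_\Omega\|v\|_A,
\end{equation}
because the first Betti number of $\Omega$ vanishes~\cite[Theorems~1.1 and~4.9]{CM:2010}. The constant $C_\Omega$ is invariant under similarities. On a ball $U$ of fixed radius, every divergence-free $v\in H^1(U)^3$ has a potential with
\begin{equation}
\label{ball_potential}
v=\curl\psi,\quad\|\psi\|_{H^2(U)}\lesssim\|v\|_{H^1(U)};
\end{equation}
see~\cite[Proposition~4.1]{CM:2010}. We also use the following form of Park's localization lemma.

\begin{lemma}
\label{Lem:extension}
Let $U=B(x,a)$ and $0<t\le1$ satisfy $(1+t)U\subset\Omega$. Let $v\in H^1(U)^d$, with $\dv v=0$ for the Stokes problem. There is $w\in V$ that equals $v$ on $U$, vanishes outside $(1+t)U$, and satisfies, with an absolute constant,
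\[
\|w\|_A^2\lesssim t^{-\nu}\bigl(|v|_{H^1(U)}^2+a^{-2}\|v\|_{L^2(U)}^2\bigr).
\]
\end{lemma}
\begin{proof}
If $v$ is given on $(1+t)U$ and the norms on the right are taken there, this is~\cite[Lemma~4.4]{Park:2026}. To reduce to that case, scale to $a=1$ and extend $v$ boundedly to $H^1(2U)^d$. For the Stokes problem, do so by extending the potential in~\eqref{ball_potential} to $H^2(2U)^3$ and taking its curl.
\end{proof}

\section{Reduction to cube systems}
\label{Sec:Reduction}
In this section, we introduce the finite-dimensional problems that occur on all coarse levels and connect the blocks to the first of them.

\subsection{Cube systems}
A \emph{cube system} $(\mathcal Q,C)$ consists of a finite family $\mathcal Q$ of pairwise disjoint dyadic subcubes of $[0,1)^3$ and a matrix $C=\diag(C_Q)_{Q\in\mathcal Q}$ whose symmetric $d\times d$ blocks satisfy
\begin{equation}
\label{weights}
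0<C_Q\le\ell(Q)I.
\end{equation}
The cubes need not lie in $\Omega$. With $n=\#\mathcal Q$, define
\[
E\colon V\to\R^{dn},\quad Ev=(v_Q)_{Q\in\mathcal Q},\qquad M=C^{-1}+EA^{-1}E^*.
\]
We call $M$ the matrix of the system. In the Stokes case it describes permeable cubes, where $Q$ exerts a force equal to $C_Q$ times its velocity relative to the mean velocity of the fluid in $Q$.

\subsection{A two-level formula}
Every transfer between consecutive levels is an instance of the next lemma.

\begin{lemma}
\label{Lem:twolevel}
Let $X$ be a Hilbert space, let $K\colon X^*\to X$ be SPD, and let $\Gamma\colon V\to X$, $E\colon V\to\R^k$, and $\Phi\colon X^*\to\R^k$ be continuous and linear, with $\Phi$ surjective. Set
\[
C=\Phi K^{-1}\Phi^*,\quad Z=K^{-1}\Phi^*C^{-1},\quad M=C^{-1}+EA^{-1}E^*.
\]
Suppose that
\begin{equation}
\label{approximation}
\|\Gamma v-\Phi^*Ev\|_{K^{-1}}\lesssim\|v\|_A,\quad v\in V,
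\end{equation}
and that $B$ is a symmetric matrix with $B\eqsim M^{-1}$. Then
\[
K^{-1}+Z(B-C)Z^*\eqsim(K+\Gamma A^{-1}\Gamma^*)^{-1},
\]
with constants depending only on those in the two hypotheses.
\end{lemma}
\begin{proof}
Put $G=EA^{-1}E^*$. For $\mu\in X^*$, we have
\[
\langle\mu,\Gamma A^{-1}\Gamma^*\mu\rangle^{1/2}=\sup_{\|v\|_A=1}\langle\mu,\Gamma v\rangle,\qquad
\langle\mu,\Phi^*G\Phi\mu\rangle^{1/2}=\sup_{\|v\|_A=1}\langle\mu,\Phi^*Ev\rangle.
\]
By~\eqref{approximation}, these numbers differ by at most a constant times $\|\mu\|_K$. Hence
\[
K+\Gamma A^{-1}\Gamma^*\eqsim K+\Phi^*G\Phi.
\]
Since $\Phi Z=I$ and $KZ=\Phi^*C^{-1}$, the operator $Z\Phi$ is a $K$-orthogonal projection. Thus $R=K^{-1}-ZCZ^*=(I-Z\Phi)K^{-1}$ is nonnegative, and $\Phi R=0$. It follows that
\[
(K+\Phi^*G\Phi)(R+ZM^{-1}Z^*)=I-\Phi^*Z^*+\Phi^*(C^{-1}+G)M^{-1}Z^*=I.
\]
Because $R\ge0$, replacing $M^{-1}$ by $B$ in $R+ZM^{-1}Z^*$ gives an equivalent operator.
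\end{proof}

\subsection{From blocks to cubes}
Let $Q_i$ be the largest dyadic cube that contains $x_i$ and has side at most $a_i/(2\Lambda)$. Then $Q_i\subset\Lambda^{-1}U_i$ and $\ell(Q_i)>a_i/(4\Lambda)$. The family $\mathcal Q_0=\{Q_1,\ldots,Q_N\}$ is therefore disjoint. We denote its averaging operator by $E_0$.

For $\xi\in\R^d$, let $\gamma_i\xi$ be the value of $\gamma_i$ on any element of $V$ that equals $\xi$ on $U_i$. Define the total charge or force $\Phi_i\colon W_i^*\to\R^d$ by
\[
\Phi_i\mu_i\cdot\xi=\langle\mu_i,\gamma_i\xi\rangle,\quad\xi\in\R^d.
\]
By Assumption~\ref{Ass:blocks}(b), $\Phi=\diag(\Phi_i)$ is well defined and surjective.

The following estimate uses $v$ only inside the balls $U_i$ and so needs no separation. The same observation is made for force-free spheres in~\cite[Theorem~2.1]{Hofer:2021}.

\begin{lemma}
\label{Lem:reduction}
Suppose that Assumption~\ref{Ass:blocks} holds. There is $c_\Lambda\ge1$, depending only on $\Lambda$, such that for
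\begin{equation}
\label{eta}
\eta=c_\Lambda\delta^{-\nu},\quad C_0=\Phi(\eta D)^{-1}\Phi^*,
\end{equation}
the pair $(\mathcal Q_0,C_0)$ is a cube system and
\[
\|\gamma v-\Phi^*E_0v\|_{(\eta D)^{-1}}\le\|v\|_A,\quad v\in V.
\]
\end{lemma}
\begin{proof}
In this proof the constants depend only on $\Lambda$. Apply~\eqref{quotient} and Lemma~\ref{Lem:extension} with $t=\delta$, first to a constant $\xi$ and then to $v-v_{Q_i}$. Since $|Q_i|\eqsim|U_i|$, the Poincar\'e inequality applies to the latter function, and we obtain
\[
\xi\cdot\Phi_iS_{ii}^{-1}\Phi_i^*\xi\lesssim\delta^{-\nu}\ell(Q_i)|\xi|^2,\qquad
\|\gamma_iv-\Phi_i^*v_{Q_i}\|_{S_{ii}^{-1}}^2\lesssim\delta^{-\nu}|v|_{H^1(U_i)}^2.
\]
Sum the second estimate using the bounded overlap, and take $c_\Lambda$ sufficiently large.
\end{proof}

\section{Coarsening}
\label{Sec:Coarsening}
In this section, we replace an arbitrary cube system by a much smaller one. The constants are absolute. In particular, they do not depend on the coarsening parameter $m$.

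\subsection{Partition into cubes and rings}
A \emph{cell} $\omega$ is either a dyadic cube or a ring $R\setminus R'$, where $R'\subsetneq R$ are dyadic cubes. Its \emph{core} $Q_\omega$ is $\omega$ itself in the first case, and a fixed child of $R$ disjoint from $R'$ in the second. Thus $Q_\omega\subset\omega$ and $|\omega|\le8|Q_\omega|$. As in~\cite{CDPX:1999}, rings keep the number of cells independent of the number of scales.

\begin{lemma}
\label{Lem:partition}
Let $\mathcal Q$ consist of $n$ disjoint dyadic subcubes of $[0,1)^3$, and let $1\le m<n$ be an integer. There are at most $19n/m$ disjoint cells in $[0,1)^3$ such that each member of $\mathcal Q$ lies in a cell and each cell contains between $1$ and $8m$ members. They can be found in $O(n\log n)$ operations.
\end{lemma}
\begin{proof}
Call a dyadic subcube of $[0,1)^3$ heavy if it contains more than $m$ members, and light otherwise. The heavy cubes form a finite tree with root $[0,1)^3$. The light children of heavy cubes are pairwise disjoint, and each member lies in one of them. We group these light children into cells.

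The leaves of the heavy tree are disjoint, so there are at most $n/m$ of them. Call a heavy cube special if it is a leaf or has at least two heavy children. There are at most $2n/m$ special cubes. Their light children give at most $16n/m$ cells, each with at most $m$ members.

The other heavy cubes form maximal chains $R_0\supset\cdots\supset R_{J-1}$, in which $R_{j+1}$ is the only heavy child of $R_j$ and $R_J$ is special. Different chains have different cubes $R_J$, so there are at most $2n/m$ chains. A layer $R_j\setminus R_{j+1}$ consists of seven light cubes and contains at most $7m$ members. Descend each chain, joining consecutive layers, and close a ring as soon as it contains at least $m$ members or the chain ends. Each ring contains fewer than $8m$ members, and there are at most $n/m+2n/m$ rings. Finally, discard the cells that contain no member.

A heavy cube with a member in a light child has members in at least two children, so it is a node of the compressed octree of $\mathcal Q$. Once the members below each node have been counted, one traversal of that tree produces the cells.
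\end{proof}

The Sobolev--Poincar\'e inequality holds uniformly on cells.

\begin{lemma}
\label{Lem:ring}
For every cell $\omega$ and every $v\in H^1(\R^3)$, we have
\[
\|v-v_{Q_\omega}\|_{L^6(\omega)}\lesssim|v|_{H^1(\omega)}.
\]
\end{lemma}
\begin{proof}
Only rings need a proof. Write $\omega=R_0\setminus R_J$, where $R_{j+1}$ is a child of $R_j$. For $0\le j<J$, put $\Delta_j=R_j\setminus R_{j+1}$ and $e_j=|v|_{H^1(\Delta_j)}$, and let $v_j$ be the mean of $v$ on $\Delta_j$. Up to similarity, the sets $\Delta_j$ and $\Delta_{j-1}\cup\Delta_j$ belong to a finite list of connected Lipschitz polyhedra. The Sobolev--Poincar\'e inequality on these sets gives
\[
\|v-v_j\|_{L^6(\Delta_j)}\lesssim e_j,\quad
|v_j-v_{j-1}|\lesssim\frac{e_{j-1}+e_j}{\ell(R_j)^{1/2}},\quad
|v_0-v_{Q_\omega}|\lesssim\frac{e_0}{\ell(R_0)^{1/2}}.
\]
Since $|\Delta_j|^{1/6}\le\ell(R_j)^{1/2}$, telescoping yields
\[
\|v-v_{Q_\omega}\|_{L^6(\Delta_j)}\lesssim\sum_{k=0}^j2^{-(j-k)/2}e_k.
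\]
By Young's inequality, the $\ell^2$-norm of this sequence is bounded by a constant times $|v|_{H^1(\omega)}$. The same then holds for its $\ell^6$-norm.
\end{proof}

\subsection{The coarse cube system}
Given $(\mathcal Q,C)$ and the cells of Lemma~\ref{Lem:partition}, let $\mathcal Q'$ be the family of cores, with averaging operator $E'$. Define
\begin{equation}
\label{coarse_system}
(\Sigma q)_\omega=\sum_{Q\in\mathcal Q,\ Q\subset\omega}q_Q,\qquad
\tau=8m^{2/3},\qquad C'=\tau^{-1}\Sigma C\Sigma^*.
\end{equation}
The matrix $\Sigma$ is surjective, and $C'$ is block diagonal. Division by $\tau$ makes the coarse cubes more permeable, which restores~\eqref{weights}.

\begin{lemma}
\label{Lem:coarsening}
The pair $(\mathcal Q',C')$ is a cube system, and
\[
\|Ev-\Sigma^*E'v\|_{\tau^{-1}C}\lesssim\|v\|_A,\quad v\in V.
\]
\end{lemma}
\begin{proof}
The cores are disjoint. A cell $\omega$ contains at most $8m$ disjoint members, so the H\"older inequality gives
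\[
\sum_{Q\subset\omega}\ell(Q)\le(8m)^{2/3}|\omega|^{1/3}\le\tau\ell(Q_\omega).
\]
This proves~\eqref{weights} for $C'$. Two further applications of the H\"older inequality and Lemma~\ref{Lem:ring} give
\[
\sum_{Q\subset\omega}\ell(Q)|v_Q-v_{Q_\omega}|^2
\le\sum_{Q\subset\omega}\|v-v_{Q_\omega}\|_{L^6(Q)}^2
\le(8m)^{2/3}\|v-v_{Q_\omega}\|_{L^6(\omega)}^2
\lesssim\tau|v|_{H^1(\omega)}^2.
\]
Sum over the disjoint cells and use~\eqref{weights} for $C$.
\end{proof}

\section{Fast evaluation of the interaction energy}
\label{Sec:Fast}
In this section, we replace the dense matrix of a cube system by a spectrally equivalent matrix that can be applied at linear cost. We work with the energy because its small values arise from cancellations, which an entrywise approximation of fixed accuracy need not preserve.

\subsection{Spline frames}
Let $\phi$ be the tensor product quadratic B-spline with integer knots and support $[-1,2]^3$, normalized so that its integer translates sum to one. For $T=2^{-j}(k+[0,1)^3)$, the spline $\phi_T(x)=\phi(2^jx-k)$ has support $3T$. We call $T$ \emph{interior} if $3T\subset\Omega$.

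The 27 splines of level $j$ that do not vanish on $T$ restrict to a basis of $\mathbb Q_2$, the polynomials of degree at most two in each variable. Let $c_T(\psi)$ be the coefficient of $\phi_T$ in the $L^2(T)$-projection of $\psi$ onto $\mathbb Q_2$. These functionals recover the coefficients of every spline of level $j$, and
\begin{equation}
\label{dual_functional}
|c_T(\psi)|\lesssim\ell(T)^{-3/2}\|\psi\|_{L^2(T)}.
\end{equation}
For a dyadic length $h\le\ell(T)$, the B-spline refinement relation reads
\begin{equation}
\label{refinement}
\phi_T=\sum_{\ell(T')=h}\alpha_{T'}\phi_{T'},\qquad
0\le\alpha_{T'}\le1,\qquad\alpha_{T'}=0\ \text{ unless }\ 3T'\subset3T.
\end{equation}
We have $\alpha_{T'}=c_{T'}(\phi_T)$ and $|\nabla\phi_T|\lesssim\ell(T)^{-1}$. Translation invariance and~\eqref{dual_functional} therefore give
\begin{equation}
\label{refinement_lipschitz}
|\alpha_{T'+y}-\alpha_{T'}|\lesssim|y|/\ell(T),\quad y\in h\mathbb Z^3.
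\end{equation}

Define the $d\times d$ matrix-valued function $\theta_T$ by
\[
\theta_T\xi=\begin{cases}\ell(T)^{-1/2}\phi_T\xi&\text{for the Laplace problem},\\
\ell(T)^{1/2}\curl(\phi_T\xi)&\text{for the Stokes problem},\end{cases}
\qquad\xi\in\R^d,
\]
and put $F_T(f)=\int\theta_T^*f\,dx\in\R^d$. In both cases, $\|\theta_T\|_{L^2}\lesssim\ell(T)$. The next equivalence is of a standard type~\cite{BPX:1990,Oswald:1994}. We include the proof to account for the wall and the divergence constraint.

\begin{lemma}
\label{Lem:frame}
Suppose that Assumption~\ref{Ass:container} holds. For every $f\in L^2(\R^3)^d$, we have
\[
\sup_{v\in V,\ \|v\|_A=1}\Bigl(\int f\cdot v\,dx\Bigr)^2\eqsim\sum_{T\text{ interior}}|F_T(f)|^2.
\]
\end{lemma}
\begin{proof}
We show that the map
\begin{equation}
\label{synthesis}
(b_T)\mapsto\sum_{T\text{ interior}}b_T\,\ell(T)^{s-3/2}\phi_T
\end{equation}
from $\ell^2$ to $H_0^s(\Omega)$ is bounded and has a bounded right inverse. The same then holds for the map $(\xi_T)\mapsto\sum\theta_T\xi_T$ into $V$, by~\eqref{potential} in the Stokes case. The lemma is the dual statement.

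Let $\psi_j$ be the part of~\eqref{synthesis} on level $j$, with coefficient vector $b^{(j)}$. The inverse inequality for quadratic splines gives $|\psi_j|_{H^t(\R^3)}\lesssim2^{j(t-s)}|b^{(j)}|$ for $t=s\pm\frac14<\frac52$. For $i\le j$, Plancherel's theorem yields
\[
|(\nabla^s\psi_i,\nabla^s\psi_j)_{L^2}|\lesssim|\psi_i|_{H^{s+1/4}}|\psi_j|_{H^{s-1/4}}\lesssim2^{-(j-i)/4}|b^{(i)}||b^{(j)}|.
\]
Summation proves boundedness.

Now let $\psi\in H_0^s(\Omega)$ be extended by zero. The operator $\Pi_j\psi=\sum_{\ell(T)=2^{-j}}c_T(\psi)\phi_T$ is local, bounded in $L^2$, and reproduces quadratic polynomials. Split $\psi$ at frequency $2^j$, and apply the Bramble--Hilbert lemma to the low frequencies and $L^2$-stability to the high frequencies. Since $0<s<3$, we obtain
\[
\sum_j4^{js}\|\psi-\Pi_j\psi\|_{L^2}^2
\lesssim\int\sum_j4^{js}\min\{1,(2^{-j}|\zeta|)^6\}|\widehat\psi(\zeta)|^2\,d\zeta\lesssim|\psi|_{H^s}^2.
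\]
Let $\Pi_j^\circ$ retain only the interior cubes. Every point of a noninterior cube of level $j$ that meets $\Omega$ is within distance $6\cdot2^{-j}$ of $\partial\Omega$. Thus~\eqref{dual_functional} and~\eqref{hardy} give
\[
\sum_j4^{js}\|(\Pi_j-\Pi_j^\circ)\psi\|_{L^2}^2
\lesssim\sum_j4^{js}\int_{\dist(x,\partial\Omega)\le6\cdot2^{-j}}|\psi|^2\,dx\lesssim|\psi|_{H^s}^2.
\]
As $\Pi_0^\circ=0$, we have $\psi=\sum_{j\ge1}(\Pi_j^\circ-\Pi_{j-1}^\circ)\psi$. By~\eqref{refinement}, the $j$th term is a combination of interior splines of level $j$. By~\eqref{dual_functional}, its coefficients in the normalization~\eqref{synthesis} satisfy $|b^{(j)}|\lesssim2^{js}\|(\Pi_j^\circ-\Pi_{j-1}^\circ)\psi\|_{L^2}$. The last two displays show that $\sum_j|b^{(j)}|^2\lesssim|\psi|_{H^s}^2$.
\end{proof}

\subsection{Compression}
For a cube system, only a linear number of the terms in Lemma~\ref{Lem:frame} are needed.

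\begin{proposition}
\label{Prop:fast}
Suppose that Assumption~\ref{Ass:container} holds. For every cube system with $n$ cubes and matrix $M$, there is a symmetric matrix $\widehat M\eqsim M$ that can be applied in $O(n)$ operations. Its representation has size $O(n)$ and is computed in $O(n\log(2n))$ operations.
\end{proposition}
\begin{proof}
In this proof, distances and diameters refer to the maximum norm. For $q\in\R^{dn}$, put $f=\sum_Qq_Q1_Q/|Q|$. Since $q\cdot Ev=\int f\cdot v\,dx$, Lemma~\ref{Lem:frame} gives
\[
\|q\|_M^2\eqsim\|q\|_{C^{-1}}^2+\sum_{T\text{ interior}}|F_T(f)|^2.
\]

\emph{Step 1: scales finer than the cubes.}
Let $f_h$ be the part of $f$ coming from the cubes of side at most $h$, and set $\widehat F_Tq=F_T(f_{\ell(T)})$. The sets $3T$ on one level have bounded overlap, and the members of $\mathcal Q$ are disjoint. Summing over dyadic $h$ and using~\eqref{weights}, we find
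\[
\sum_{T}|F_T(f)-\widehat F_Tq|^2\lesssim\sum_hh^2\|f-f_h\|_{L^2}^2
=\sum_Q\frac{|q_Q|^2}{\ell(Q)^3}\sum_{h<\ell(Q)}h^2\le\|q\|_{C^{-1}}^2.
\]
Consequently,
\begin{equation}
\label{truncated}
\|q\|_M^2\eqsim\|q\|_{C^{-1}}^2+\sum_{T\text{ interior}}|\widehat F_Tq|^2.
\end{equation}

\emph{Step 2: scales coarser than an isolated cluster.}
Let $X$ be the set of vertices of the members of $\mathcal Q$. Call a dyadic cube $T$ \emph{active} if $X\cap5T$ has diameter greater than $\ell(T)/4$. We claim that
\begin{equation}
\label{active}
\sum_{T\text{ interior}}|\widehat F_Tq|^2\lesssim\sum_{T\text{ interior and active}}|\widehat F_Tq|^2.
\end{equation}

Let $T$ be interior and inactive, with $\widehat F_T\ne0$. Every member that contributes to $\widehat F_T$ lies in $3T$. Let $Y$ be the smallest closed axis-parallel box containing $X\cap5T$. Then $Y$ meets $3T$ and has positive diameter. Let $h$ be the smallest dyadic length with $h\ge\operatorname{diam}Y$, so that $h\le\ell(T)/4$. Let $\mathcal N$ be the set of dyadic cubes $T'$ of side $h$ with $3T'\cap Y\ne\emptyset$. It has at most $5^3$ elements. Each $T'\in\mathcal N$ is active, since $Y\subset5T'$ and $\operatorname{diam}Y>h/2$. Moreover, $3T'\subset5T$, since $3T'$ lies within distance $4h$ of a point of $3T$.

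Let $f_Y$ be the part of $f$ coming from the members contained in $Y$. These members have side at most $h$. Conversely, a member that contributes to $\widehat F_T$, or to $\widehat F_{T'}$ with $T'\in\mathcal N$, has its vertices in $5T$ and so lies in $Y$. Therefore
\[
\widehat F_Tq=F_T(f_Y),\qquad\widehat F_{T'}q=F_{T'}(f_Y),\quad T'\in\mathcal N.
\]
In a neighborhood of $Y$, only the cubes of $\mathcal N$ contribute to~\eqref{refinement}, and $\sum_{\mathcal N}\phi_{T'}=1$. For the Laplace problem, this gives
\[
\theta_T=\Bigl(\frac h{\ell(T)}\Bigr)^{1/2}\sum_{T'\in\mathcal N}\alpha_{T'}\theta_{T'}\quad\text{on }Y.
\]
For the Stokes problem, we have $\sum_{\mathcal N}\theta_{T'}=0$ on $Y$. With $\alpha_*=\min_{\mathcal N}\alpha_{T'}\ge0$, it follows that
\[
\theta_T=\Bigl(\frac{\ell(T)}h\Bigr)^{1/2}\sum_{T'\in\mathcal N}(\alpha_{T'}-\alpha_*)\theta_{T'}\quad\text{on }Y,
\]
where $0\le\alpha_{T'}-\alpha_*\lesssim h/\ell(T)$ by~\eqref{refinement_lipschitz}. In both cases the coefficients are $O((h/\ell(T))^{1/2})$. A nonzero coefficient requires $\alpha_{T'}>0$, and then $3T'\subset3T\subset\Omega$. Hence
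\[
|\widehat F_Tq|^2\lesssim\sum_{\substack{T'\text{ interior and active}\\3T'\subset3T}}\frac{\ell(T')}{\ell(T)}|\widehat F_{T'}q|^2.
\]
A given $T'$ occurs for at most 27 cubes $T$ on each coarser level. Summing the geometric series proves~\eqref{active}.

\emph{Step 3: listing the active cubes.}
The set $X$ has at most $8n$ points. The well-separated pair decomposition~\cite{CK:1995} produces, in $O(n\log(2n))$ operations, a list of $O(n)$ ordered pairs of distinct points of $X$ with the following property: for any distinct $y,y'\in X$, some listed pair $(z,z')$ satisfies
\[
|y-z|\le\tfrac14|y-y'|,\qquad|y'-z'|\le\tfrac14|y-y'|.
\]
Let $\mathcal T$ consist of the interior cubes $T$ for which some listed pair satisfies $z\in8T$ and $\ell(T)/8\le|z-z'|\le8\ell(T)$. Each pair accounts for a bounded number of cubes, so $\#\mathcal T=O(n)$. For an active cube there are $y,y'\in X\cap5T$ with $\ell(T)/4<|y-y'|\le5\ell(T)$. Thus $\mathcal T$ contains every active interior cube. By~\eqref{truncated} and~\eqref{active},
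\[
\widehat M=C^{-1}+\widehat F^*\widehat F\eqsim M,\quad\text{where}\quad\widehat F=(\widehat F_T)_{T\in\mathcal T}.
\]

\emph{Step 4: evaluation.}
Let $\mathcal R$ consist of the members of $\mathcal Q$ and, for each $T\in\mathcal T$, the 27 dyadic cubes of side $\ell(T)$ in $3T$. Ordered by inclusion, $\mathcal R$ is a forest with $O(n)$ nodes. Attach to $R\in\mathcal R$ the moments
\[
\sum_{Q\in\mathcal Q,\ Q\subset R}\frac{q_Q}{|Q|}\int_Qx^k\,dx,\quad k\in\{0,1,2\}^3.
\]
If $R\in\mathcal Q$, the sum has one term. Otherwise it is the sum of the moments of the children of $R$ in the forest. All moments are therefore obtained in $O(n)$ operations. On each of the 27 cubes in $3T$, the entries of $\theta_T$ belong to $\mathbb Q_2$. Hence $\widehat F_Tq$ is a fixed linear combination of a bounded number of moments. This evaluates $\widehat F$ in $O(n)$ operations, and transposing the steps in reverse order evaluates $\widehat F^*$ at the same order of cost.
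\end{proof}

\section{Multilevel method}
\label{Sec:Multilevel}
In this section, we combine the preceding estimates. We first construct an approximate inverse for a cube system and then use it to modify the parallel reflection step.

\subsection{Recursive coarse solver}
Starting from a cube system $(\mathcal Q_0,C_0)$, apply~\eqref{coarse_system} repeatedly with an integer $m\ge38$ to be fixed below. This gives systems $(\mathcal Q_k,C_k)$ with $n_k$ cubes, matrices $M_k$ and $\widehat M_k$, and summation matrices $\Sigma_k$. We stop at the first level $L$ with $n_L\le m$.

For a parameter $\Theta\ge2$, let $p=\lceil\Theta\sqrt\tau\rceil$. Let $\pi$ be the Chebyshev polynomial of degree $p$ for the interval $[(\Theta\tau)^{-1},\Theta]$, normalized by $\pi(0)=1$. On this interval,
\begin{equation}
\label{chebyshev}
|\pi|\le2\Bigl(\frac{\Theta\sqrt\tau-1}{\Theta\sqrt\tau+1}\Bigr)^p\le2e^{-2}<\frac12.
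\end{equation}
Set $B_L=\widehat M_L^{-1}$. For $k=L-1,\ldots,0$, put $Z_k=\tau^{-1}C_k\Sigma_k^*C_{k+1}^{-1}$ and define
\begin{equation}
\label{recursion}
\widetilde B_k=\tau^{-1}C_k+Z_k(B_{k+1}-C_{k+1})Z_k^*,\qquad
B_k=\bigl(I-\pi(\widetilde B_k\widehat M_k)\bigr)\widehat M_k^{-1}.
\end{equation}
Since $\pi(0)=1$, the matrix $B_k$ is a polynomial in $\widetilde B_k\widehat M_k$ times $\widetilde B_k$, and so it is symmetric. It is applied by $p$ Chebyshev steps for $\widehat M_k$ with preconditioner $\widetilde B_k$, starting from zero.

\begin{proposition}
\label{Prop:coarse_solver}
Suppose that Assumption~\ref{Ass:container} holds. There are $\Theta$ and $m$, depending only on $C_\Omega$, such that $B_0\eqsim M_0^{-1}$ for every cube system $(\mathcal Q_0,C_0)$. The matrix $B_0$ is applied in $O(n_0)$ operations. Its representation has size $O(n_0)$ and is computed in $O(n_0\log(2n_0))$ operations.
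\end{proposition}
\begin{proof}
We show by downward induction that
\begin{equation}
\label{induction}
\tfrac12\widehat M_k^{-1}\le B_k\le\tfrac32\widehat M_k^{-1}.
\end{equation}
This is clear for $k=L$. If it holds on level $k+1$, then $B_{k+1}\eqsim M_{k+1}^{-1}$ by Proposition~\ref{Prop:fast}. Apply Lemma~\ref{Lem:twolevel} with $K=\tau C_k^{-1}$ and $\Phi=\Sigma_k$, taking for $\Gamma$ and $E$ the averaging operators on levels $k$ and $k+1$. Its hypothesis~\eqref{approximation} is Lemma~\ref{Lem:coarsening}. We obtain
\[
\widetilde B_k^{-1}\eqsim M_k+(\tau-1)C_k^{-1}.
\]
The right side lies between $M_k$ and $\tau M_k$, so $\widehat M_k\lesssim\widetilde B_k^{-1}\lesssim\tau\widehat M_k$. The constants here depend only on $C_\Omega$, and not on $k$, $m$, or $\Theta$. We may thus fix $\Theta$, depending only on $C_\Omega$, such that the spectrum of $\widetilde B_k\widehat M_k$ lies in $[(\Theta\tau)^{-1},\Theta]$. Then~\eqref{chebyshev} gives~\eqref{induction} on level $k$.

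Next, $p\le\Theta\sqrt8\,m^{1/3}+1$, so we can fix $m$ with $38p\le m$. By Lemma~\ref{Lem:partition},
\[
n_{k+1}\le\frac{19n_k}m\le\frac{n_k}{2p}.
\]
Let $w_k$ be the cost of applying $B_k$. The matrices $C_k$ and $Z_k$ have $O(n_k)$ nonzero entries. Proposition~\ref{Prop:fast} therefore gives $w_k\le p(w_{k+1}+cn_k)$ with an absolute constant $c$, while $w_L\lesssim mn_L$. Hence
\[
w_0\lesssim(p+m)\sum_{k=0}^Lp^kn_k\le2(p+m)n_0.
\]
The storage and setup bounds follow from Lemma~\ref{Lem:partition}, Proposition~\ref{Prop:fast}, and $\sum_kn_k\le2n_0$. The matrix inverted on level $L$ has order at most $3m$.
\end{proof}

\subsection{Multilevel reflections}
Take the cube system of Lemma~\ref{Lem:reduction}, and define
\begin{equation}
\label{Bml}
\Bml=(\eta D)^{-1}+Z(B_0-C_0)Z^*,\quad\text{where}\quad Z=(\eta D)^{-1}\Phi^*C_0^{-1}.
\end{equation}
Algorithm~\ref{Alg:multilevel} computes the corresponding primal correction $A^{-1}\gamma^*\Bml r$. The vector $\xi=Z^*r$ contains a weighted mean of each discrepancy $r_i$. The algorithm replaces these means by new constants $\xi_i'$ and then reflects as usual. The $d$ densities $S_{ii}^{-1}\Phi_i^*$ for constant data on each block are computed in advance.

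\begin{algorithm}
\caption{Multilevel reflection correction for a discrepancy $r\in W$}
\label{Alg:multilevel}
\begin{algorithmic}
\STATE For $1\le i\le N$ in parallel, compute $\mu_i=S_{ii}^{-1}r_i$ and $\xi_i=(\Phi_iS_{ii}^{-1}\Phi_i^*)^{-1}\Phi_i\mu_i$.
\STATE Compute $\xi'=C_0^{-1}B_0\xi$ by the recursion~\eqref{recursion}.
\STATE Return $\displaystyle\eta^{-1}\sum_{i=1}^N\mathcal H_i\bigl(r_i+\gamma_i(\xi_i'-\xi_i)\bigr)$.
\end{algorithmic}
\end{algorithm}

We can now state the main result. In the cost estimate, evaluating $\Phi_i\mu_i$ and adding the stored densities to $\mu_i$ are counted as part of the local solve.

\begin{theorem}
\label{Thm:main}
Suppose that Assumptions~\ref{Ass:container} and~\ref{Ass:blocks} hold, and let $\eta$ be given by~\eqref{eta}. Then $\Bml$ is SPD and
\[
\Bml\eqsim(\eta D+S)^{-1}.
\]
If the number $\rho$ in~\eqref{rho} is positive, then
\begin{equation}
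\label{main_bound}
\kappa(\Bml S)\lesssim1+\frac\eta\rho.
\end{equation}
One application of $\Bml$ requires one local solve per block and $O(N)$ further operations. The coarse hierarchy has size $O(N)$ and is constructed with $d$ local solves per block and $O(N\log(2N))$ further operations. All implied constants depend only on $C_\Omega$.
\end{theorem}
\begin{proof}
The equivalence is Lemma~\ref{Lem:twolevel} with $K=\eta D$, $\Gamma=\gamma$, and $E=E_0$. Its hypotheses are supplied by Lemma~\ref{Lem:reduction} and Proposition~\ref{Prop:coarse_solver}. The latter also gives the costs, since $n_0=N$.

From $(\eta D+S)D^{-1}\gamma=\gamma(\eta I+P)$, we obtain
\[
A^{-1}\gamma^*(\eta D+S)^{-1}\gamma=P(\eta I+P)^{-1}.
\]
On $H$, the operator $P$ is self-adjoint and bounded below by $\rho$. Therefore
\[
\frac\rho{\eta+\rho}\|v\|_A^2\lesssim\langle\Bml\gamma v,\gamma v\rangle\lesssim\|v\|_A^2,\quad v\in H,
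\]
which proves~\eqref{main_bound}.
\end{proof}

\begin{remark}
\label{Rem:cost}
The preconditioner uses no off-diagonal block of $S$. Each outer conjugate gradient step still needs one application of $S$, as in the one-level method, and that cost is not included in Theorem~\ref{Thm:main}. The theorem also concerns total work only. The recursion visits the coarsest level $p^L$ times, so we do not claim polylogarithmic parallel time.
\end{remark}

\section{Condition number estimates}
\label{Sec:Estimates}
In this section, we bound $\rho$ in three geometric settings. Assumption~\ref{Ass:container} is in force throughout, and the cost bounds of Theorem~\ref{Thm:main} apply in each setting. For $v\in H$, put $u_i=P_iv$. It suffices to construct $w\in V$ with
\begin{equation}
\label{gluing}
\gamma w=\gamma v,\qquad\|w\|_A^2\le c\sum_{i=1}^N\|u_i\|_A^2.
\end{equation}
Indeed, $v$ has the least energy among all functions with data $\gamma v$, so~\eqref{gluing} implies $\rho\ge1/c$.

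\subsection{Separated holes}
The hypothesis of the next theorem, with $\delta=\beta$, is the separation condition of~\cite{Park:2026}. There is no restriction on the radii or on the shapes of the holes inside the balls.

\begin{theorem}
\label{Thm:separated}
Suppose that Assumptions~\ref{Ass:container} and~\ref{Ass:blocks} hold with $\Lambda=1$, and that the balls $(1+\beta)U_i$ are pairwise disjoint for some $0<\beta\le\delta$. Then
\[
\kappa(\Bml S)\lesssim(\beta\delta)^{-\nu}\le\beta^{-2\nu}.
\]
\end{theorem}
\begin{proof}
We argue as in~\cite[Lemma~4.5]{Park:2026}. Apply Lemma~\ref{Lem:extension} with $t=\beta$ to each $u_i|_{U_i}$, and let $w$ be the sum of the resulting functions. They vanish outside disjoint balls, and $w=u_i$ on $U_i$. By~\eqref{local_L2}, we have~\eqref{gluing} with $c\lesssim\beta^{-\nu}$. Now use~\eqref{main_bound}.
\end{proof}

\begin{remark}
\label{Rem:galerkin}
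Theorem~\ref{Thm:separated} includes conforming Galerkin discretizations. Given finite-dimensional spaces $W_{i,h}^*\subset W_i^*$, take as the $i$th block the map that sends $v$ to the functional $\mu_i\mapsto\langle\mu_i,\gamma_iv\rangle$ on $W_{i,h}^*$. The operator $S$ then becomes the Galerkin matrix. Assumption~\ref{Ass:blocks}(b) holds if $\Phi_iW_{i,h}^*=\R^d$, as it does for the spherical harmonic spaces in~\cite{Park:2026}. With a bounded number of unknowns per hole, the entire preconditioner costs $O(N)$. For fixed $\beta$, the Galerkin system is thus solved to relative energy error $\varepsilon$ with $O(\log\frac2\varepsilon)$ matrix-vector products and $O(N\log\frac2\varepsilon)$ other operations after setup.
\end{remark}

\subsection{Nearly touching balls}
Let $O_1,\ldots,O_N$ be open balls with disjoint closures, centers $x_i$, and radii in $[a/\Lambda_0,a]$. Suppose that $B(x_i,5a)\subset\Omega$ for every $i$. Define the cluster
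\[
\mathcal N_i=\{j:\dist(O_i,O_j)\le a\},
\]
and let $\gamma_iv$ consist of the traces of $v$ on the spheres $\partial O_j$, $j\in\mathcal N_i$. Then~\eqref{primal} is the usual Dirichlet problem outside the balls. By a volume count, the cluster sizes are bounded in terms of $\Lambda_0$. For the same reason, Assumption~\ref{Ass:blocks} holds with $U_i=B(x_i,4a)$, $\delta=\frac14$, and $\Lambda$ depending only on $\Lambda_0$.

\begin{theorem}
\label{Thm:touching}
Suppose that Assumption~\ref{Ass:container} holds. For these balls and cluster blocks, and for both model problems, $\kappa(\Bml S)$ is bounded by a constant depending only on $C_\Omega$ and $\Lambda_0$. In particular, the bound is independent of $N$ and of the gaps.
\end{theorem}
\begin{proof}
We prove~\eqref{gluing} with $c$ depending only on $\Lambda_0$. This estimate is invariant under dilation, so let $a=1$. Write $O_j^t$ for the open $t$-neighborhood of $O_j$. Three balls with disjoint interiors cannot share a boundary point, since their normals there would be pairwise opposite. By compactness, there is $0<\epsilon\le\frac14$, depending only on $\Lambda_0$, such that no point lies in three of the sets $O_j^{2\epsilon}$.

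Choose cutoffs $\zeta_j\in C_c^\infty(O_j^{2\epsilon})$, equal to one on $O_j^\epsilon$, and $\zeta_j'\in C_c^\infty(O_j^\epsilon)$, equal to one on $O_j$, with uniformly bounded derivatives up to order three. Put
\[
\chi_j=\zeta_j'\prod_{i<j}(1-\zeta_i').
\]
These functions also have uniformly bounded derivatives. On $O_j$, we have $\sum_i\chi_i=1$ and $\chi_i=0$ for $i>j$.

Both $v$ and $u_i$ belong to $H$, so they solve the homogeneous equations inside each ball. For $j\in\mathcal N_i$, their traces on $\partial O_j$ agree, and hence $u_i=v$ in $O_j$. For the Laplace problem, $w=\sum_i\chi_iu_i$ therefore equals $v$ in every ball, and~\eqref{gluing} follows from~\eqref{local_L2}.

For the Stokes problem, we glue vector potentials. By~\eqref{ball_potential} and~\eqref{local_L2}, we have $u_i=\curl\psi_i$ on $U_i$ with $\|\psi_i\|_{H^2(U_i)}\lesssim\|u_i\|_A$. For $i\in\mathcal N_j$, the field $\psi_i-\psi_j$ is curl-free in the ball $O_j$. Extending a scalar potential from $O_j$, we obtain $\varphi_{ij}$ with
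\[
\psi_i-\psi_j=\nabla\varphi_{ij}\ \text{ in }O_j,\qquad
\|\varphi_{ij}\|_{H^3(\R^3)}\lesssim\|u_i\|_A+\|u_j\|_A.
\]
Define
\[
\widetilde\psi_j=\psi_j+\sum_{i\in\mathcal N_j,\ i<j}\nabla(\zeta_i\varphi_{ij}),\qquad
w=\curl\sum_j\chi_j\widetilde\psi_j\in V.
\]
Bounded overlap gives $\|w\|_A^2\lesssim\sum_i\|u_i\|_A^2$.

It remains to check the traces. Let $i<j$. On the open set $O_j\cap O_i^\epsilon$, we have $\zeta_i=1$ and $\zeta_k=0$ for $k\ne i,j$. There, $\widetilde\psi_i=\psi_i$ and $\widetilde\psi_j=\psi_j+\nabla\varphi_{ij}=\psi_i$. It follows that $\sum_i\chi_i\widetilde\psi_i=\widetilde\psi_j$ throughout $O_j$. Thus $w=u_j=v$ in $O_j$, which proves~\eqref{gluing}.
\end{proof}

The theorem assumes exact cluster solves. Resolving a narrow gap within a cluster is a local task, whose cost we do not estimate; see~\cite{BTB:2026} for numerical techniques in two dimensions.

\subsection{General obstacles}
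Long fibers and connected solids cannot be enclosed in small disjoint balls. We treat them by overlapping patches. Let $O\subset\Omega$ be open, and let the balls $U_i$ satisfy Assumption~\ref{Ass:blocks}(a). We call them a \emph{regular cover} of $O$ if each $U_i$ meets $O$, the balls $\frac12U_i$ cover $O$, and $a_i\le\Lambda a_j$ whenever $U_i\cap U_j\ne\emptyset$. We take $\gamma_iv=v|_{O\cap U_i}$. Then Assumption~\ref{Ass:blocks}(b) holds, and~\eqref{primal} is the variational Dirichlet problem with values prescribed on $O$.

For the Stokes problem, we require the fluid to be connected on the scale of the patches, in the following quantitative sense.

\begin{assumption}
\label{Ass:connected}
There are open sets $\Omega_i\subset\Omega\setminus O$, no point lying in more than $\Lambda$ of them, such that
\[
|U_i\setminus(O\cup\Omega_i)|=0,\qquad|U_i\cap U_j|\le\Lambda|\Omega_i\cap\Omega_j|,\quad1\le i,j\le N.
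\]
Moreover, every $f\in L^2(\Omega_i)$ with zero mean equals $\dv z$ for some $z\in H_0^1(\Omega_i)^3$ with $|z|_{H^1}\le\Lambda\|f\|_{L^2}$.
\end{assumption}

The last condition holds on John domains, with a constant controlled by the John constant~\cite{ADM:2006}.

\begin{theorem}
\label{Thm:patches}
Suppose that Assumption~\ref{Ass:container} holds and that the blocks come from a regular cover of an open set $O$. For the Stokes problem, suppose also that Assumption~\ref{Ass:connected} holds. Then $\kappa(\Bml S)\le c\,\delta^{-\nu}$, where $c$ depends only on $C_\Omega$ and $\Lambda$.
\end{theorem}
\begin{proof}
We prove~\eqref{gluing} with constants depending only on $\Lambda$. Choose cutoffs $0\le\zeta_i\le1$ supported in $U_i$ and equal to one on $\frac12U_i$, with $|\nabla\zeta_i|\lesssim a_i^{-1}$. The functions $\chi_i=\zeta_i/\max\{1,\sum_j\zeta_j\}$ sum to one on $O$ and satisfy $|\nabla\chi_i|\lesssim a_i^{-1}$. Hence $w_0=\sum_i\chi_iu_i$ equals $v$ on $O$. By~\eqref{local_L2} and bounded overlap, $|w_0|_{H^1}^2\lesssim\sum_i\|u_i\|_A^2$. This settles the Laplace problem.

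For the Stokes problem, put $f_i=\dv(\chi_iu_i)$. Then $f_i$ is supported in $U_i$, has zero integral, and satisfies $\|f_i\|_{L^2}\lesssim\|u_i\|_A$. Also, $\sum_if_i=\dv w_0$ vanishes on $O$. The numbers $b_{ij}=\int_O\chi_jf_i\,dx$ consequently satisfy
\[
\sum_jb_{ij}=-\int_{\Omega_i}f_i\,dx,\qquad\sum_jb_{ji}=0,\qquad
|b_{ij}|\le|U_i\cap U_j|^{1/2}\|f_i\|_{L^2}.
\]
Define
\[
\widetilde f_i=f_i1_{\Omega_i}+\sum_{j:\,U_j\cap U_i\ne\emptyset}(b_{ij}-b_{ji})\frac{1_{\Omega_i\cap\Omega_j}}{|\Omega_i\cap\Omega_j|}.
\]
This function vanishes outside $\Omega_i$ and has zero integral. The added terms cancel in the sum over $i$, so $\sum_i\widetilde f_i=\dv w_0$. The volume condition in Assumption~\ref{Ass:connected} gives $\sum_i\|\widetilde f_i\|_{L^2}^2\lesssim\sum_i\|u_i\|_A^2$. Solve $\dv z_i=\widetilde f_i$ in $H_0^1(\Omega_i)^3$ as in that assumption. Then $w=w_0-\sum_iz_i$ belongs to $V$ and equals $v$ on $O$. The bounded overlap of the sets $\Omega_i$ gives~\eqref{gluing}.
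\end{proof}

\begin{example}
Choose any set of closed edges of the lattice $h\mathbb Z^3$ that lie in $\Omega$ at distance at least $5h$ from $\partial\Omega$. Let $O$ be the union of the rods $e+(-h/4,h/4)^3$ over these edges $e$. Take the endpoints of the edges as centers, and set
\[
U_i=B(x_i,2h),\qquad\Omega_i=\bigl(x_i+(-5h/2,5h/2)^3\bigr)\setminus\overline O.
\]
Up to similarity, there are finitely many sets $\Omega_i$. Each is a connected finite union of open boxes, so the divergence equation is solvable on it~\cite[Theorem~III.3.1]{Galdi:2011}. If $U_i$ meets $U_j$, the two enclosing cubes share a full period cell, at least half of which is fluid. Theorem~\ref{Thm:patches} therefore applies with $\delta=1$ and an absolute $\Lambda$. The bound is uniform over all such networks, including those that combine dense porous regions with large channels and cavities.
\end{example}

\section{Conclusion}
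\label{Sec:Conclusion}
We have constructed a coarse correction of linear cost for the method of reflections for three-dimensional Laplace and Stokes problems. Under Assumptions~\ref{Ass:container} and~\ref{Ass:blocks}, it removes the influence of the upper end of the one-level spectrum. For separated holes, it attains the condition number bound known for an exact dense coarse solve and improves the dependence on the separation away from the wall. With overlapping blocks, it also covers nearly touching balls of comparable radii and general obstacles, subject to local connectivity of the fluid in the Stokes case.

The constants have not been optimized, and we have not tested the method numerically. The value of $m$ supplied by the proof is likely to be pessimistic. Our analysis leaves open a Stokes coarse correction with both linear work and polylogarithmic parallel time, and the case of nearly touching particles with unbounded size ratios in Stokes flow.

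\end{document}
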